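\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\U}{\mathcal U}
\newcommand{\F}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Finiteness of Nonconvex Backward Stackelberg Games with Constraints: a Martingale S-Lemma and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a backward linear-quadratic Stackelberg game in which the leader chooses the terminal state under a convex pointwise constraint and an affine expectation constraint. The leader's cost need not be convex in the terminal state. Suppose that the coefficients are deterministic, that the generator does not depend on $Z$, and that each player's cost is uniformly convex in that player's dynamic control. When the constraint set is a convex quadric, such as an ellipsoid, a paraboloid or a Lorentz cone, and has a feasible interior point, we reduce the game exactly to a static quadratic program in $\R^n$. This gives necessary and sufficient conditions for finiteness and for the existence of an equilibrium, and an explicit equilibrium whenever there is one. The almost sure constraint is dualized by one nonincreasing scalar multiplier. We then consider any closed convex set whose recession cone is not cut by the expectation constraint. Finiteness implies the existence of quadratic multipliers in all such games if and only if that cone is a Lorentz cone times a subspace. Finally, deciding finiteness is PSPACE-hard for the nonnegative orthant. If the generator may depend on $Z$, it is PSPACE-hard even for a single half-space.
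\end{abstract}

\noindent{\bf Key words:} Backward stochastic differential equation, Stackelberg game, pointwise constraint, indefinite weights, finiteness, S-lemma, copositivity, Lorentz cone.

\section{Introduction}

Fix $T>0$ and a one-dimensional Brownian motion $W$, and let $\mathbb F=\{\F_t\}$ be its augmented filtration. A leader and a follower control the backward stochastic differential equation (BSDE)
\begin{equation}\label{state}
dX(s)=\big[AX+B_1u_1+B_2u_2+CZ\big]ds+Z\,dW(s),\qquad X(T)=\xi ,
\end{equation}
with values in $\R^n$. The follower chooses $u_2\in\U_2$ and the leader chooses $u_1\in\U_1$, where $\U_i=L^2_{\mathbb F}(0,T;\R^{m_i})$. The leader also chooses $\xi$, subject to
\begin{equation}\label{constraints}
\xi\in\U_\K\triangleq L^2_{\F_T}(\Omega;\K),\qquad \ip{\alpha}{\E\xi}\ge\beta ,
\end{equation}
where $\K\subset\R^n$ is closed and convex. The costs are
\begin{equation}\label{costs}
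J_i(\xi,u_1,u_2)=\frac12\E\Big\{\int_0^T\big[\ip{Q_iX}{X}+\ip{S_iZ}{Z}+\ip{R_iu_i}{u_i}\big]ds+\ip{G_i\xi}{\xi}+\ip{H_iX(0)}{X(0)}\Big\},
\end{equation}
with symmetric weights and $G_2=0$. Write $\bar u_2[\xi,u_1]$ for the follower's best response. The leader faces
\[
\textbf{(P)}:\qquad \mu_p\triangleq\inf\big\{J_1(\xi,u_1,\bar u_2[\xi,u_1]):\ \xi\text{ satisfies \eqref{constraints}},\ u_1\in\U_1\big\}.
\]
Problem (P) is \emph{finite} if $\mu_p>-\infty$ and \emph{solvable} if the infimum is attained. A minimizer and the response to it form an open-loop Stackelberg equilibrium.

This game was introduced by Feng, Hu and Huang \cite{FHH}, who characterized its equilibria when (P) is convex. They noted that, unlike in unconstrained linear-quadratic (LQ) theory, finiteness does not imply convexity. They gave a necessary condition for finiteness on the recession cone of $\K$ and pointed out that no tractable equivalent condition seemed to be available \cite[Section 4.1]{FHH}. The present paper addresses that question.

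\textbf{Finiteness of stochastic LQ problems.}
Without constraints, finiteness is described by Riccati equations and their regularizations; see \cite{SLY} and the recent work \cite{ZYM}. Convex backward LQ problems are solved in \cite{LZ,SW}.

\textbf{Constrained control and game.}
Riccati methods extend to a scalar state with conic control constraints \cite{HZ}, to a terminal state confined to a subspace \cite{AKPP}, and to Stackelberg games with affine constraints \cite{GHLK}. These works do not treat an almost sure inequality on a vector state together with a nonconvex cost.

\textbf{S-lemma and copositivity.}
The classical S-lemma says that if $M$ has a positive eigenvalue and $\ip{Px}{x}\ge0$ whenever $\ip{Mx}{x}\ge0$, then $P\ge\lambda M$ for some $\lambda\ge0$. See \cite{PT}, and \cite{SZ} for an additional linear inequality. On $\R^n_+$, every nonnegative quadratic form is a semidefinite form plus a form with nonnegative entries when $n\le4$ \cite{Dia}, while testing nonnegativity is co-NP-complete in general \cite{MK}. Our constraint imposes one inequality for every $\omega$, so these results do not apply to it.

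\textbf{Optimization over martingales.}
Optimizing over martingales in a convex set leads to obstacle problems and iterated convex envelopes \cite{CR,BN}. These descriptions are exact but infinite-dimensional. We determine when matrices can replace them in the finiteness question.

Our contributions are the following. The first two assume deterministic coefficients, $C=0$, and uniform convexity of each cost in the player's own dynamic control. No convexity in $\xi$ is assumed.
\begin{itemize}
\item If $\K$ is a convex quadric with a feasible interior point, we find the value of (P), characterize finiteness and solvability, and construct the equilibrium (Theorem \ref{main}).
\item For any closed convex $\K$ such that $\ip{\alpha}{\cdot}\ge0$ on its recession cone, we formulate a test by time-dependent quadratic multipliers. Its strict form always implies finiteness. The test is necessary for finiteness in all games if and only if the recession cone is a Lorentz cone times a subspace (Theorem \ref{class}). For $\R^n_+$ this means $n\le2$.
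\item Deciding finiteness is PSPACE-hard for $\K=\R^n_+$ with $C=0$, and for a half-space when $C$ is allowed to be nonzero, in both cases with deterministic coefficients (Theorem \ref{hard}). So, unless $\mathrm P=\mathrm{PSPACE}$, there is no polynomial-time test once either the restriction on $\K$ or the restriction on $C$ is dropped.
\end{itemize}

Section 2 eliminates the dynamic controls. Section 3 treats quadrics, Section 4 general convex sets, and Section 5 complexity. Section 6 gives a financial application, including a case with nonzero risk premium. Two proofs are placed in the Appendix.

\section{Preliminary and reduction of the game}

For symmetric matrices, $P\ge P'$ means that $P-P'$ is positive semidefinite, and $P(\cdot)\gg0$ means that $P(\cdot)\ge\delta I$ for some $\delta>0$. The symbol $\|\cdot\|$ denotes an $L^2$ norm. For $\xi\in L^2_{\F_T}(\Omega;\R^n)$ we always write
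\[
\xi_t\triangleq\E[\xi|\F_t]=m+\int_0^t\zeta(s)\,dW(s),\qquad m=\E\xi .
\]
If $\xi\in\U_\K$, then $\xi_t\in\K$ a.s. We use two assumptions.
\begin{description}
\item[(H1)] All coefficients in \eqref{state} and \eqref{costs} are deterministic, bounded and measurable, and $C=0$.
\item[(H2)] $R_1,R_2\gg0$, and for some $\delta>0$ and all $u_1,u_2$,
\[
J_2(0,0,u_2)\ge\delta\|u_2\|^2,\qquad J_1(0,u_1,\bar u_2[0,u_1])\ge\delta\|u_1\|^2 .
\]
\end{description}
The first inequality in (H2) makes the best response well defined. The second involves neither $G_1$ nor $\K$, and its version with $\delta=0$ is necessary for a feasible problem (P) to be finite. It holds for arbitrary $Q_1,S_1,H_1$ once $R_1$ is large enough.

Set $\mathbf A=\mathrm{diag}(A,A)$ and
\[
\mathbf Q=\begin{pmatrix}Q_1&Q_2\\Q_2&0\end{pmatrix},\qquad
\mathbf B=\begin{pmatrix}B_1R_1^{-1}B_1^\top&B_2R_2^{-1}B_2^\top\\B_2R_2^{-1}B_2^\top&0\end{pmatrix},
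\]
and form $\mathbf S$ and $\mathbf H$ in the same way as $\mathbf Q$. Let $\Psi(s,t)$ be the fundamental matrix of $\left(\begin{smallmatrix}-\mathbf A^\top&\mathbf Q\\ \mathbf B&\mathbf A\end{smallmatrix}\right)$, and let $\Psi_{ij}$ be the $2n\times2n$ blocks of $\Psi(T,t)$. Define
\begin{equation}\label{Pi}
\begin{gathered}
\pi(t,\mathbf N)=G_1+\begin{pmatrix}I&0\end{pmatrix}(\Psi_{11}\mathbf N+\Psi_{12})(\Psi_{21}\mathbf N+\Psi_{22})^{-1}\begin{pmatrix}I\\0\end{pmatrix},\\
\Pi_0=\pi(0,\mathbf H),\qquad \Pi(t)=\pi(t,\mathbf S(t)).
\end{gathered}
\end{equation}

\begin{proposition}\label{reduction}
Let \textbf{\emph{(H1)--(H2)}} hold. Then $\Pi_0$, and $\Pi(t)$ for a.e.\ $t$, are well-defined symmetric matrices, and $\Pi(\cdot)$ is essentially bounded. For every $\xi$, the leader has a unique optimal $u_1$, and
\begin{equation}\label{V}
2\min_{u_1\in\U_1}J_1(\xi,u_1,\bar u_2[\xi,u_1])=V(\xi)\triangleq\ip{\Pi_0m}{m}+\E\int_0^T\ip{\Pi(t)\zeta(t)}{\zeta(t)}dt .
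\end{equation}
\end{proposition}
The proof, which also gives both dynamic controls explicitly, is in Section \ref{appA}.

\begin{remark}\label{all}
Every pair $(\Pi_0,\Pi(\cdot))$ with $\Pi$ bounded arises from a game: take $A=0$, $B_i=0$, $Q_1=G_1=0$, $H_1=\Pi_0$ and $S_1=\Pi$. The form $V$ is convex on $L^2$ if and only if $\Pi_0\ge0$ and $\Pi(t)\ge0$ a.e. Replacing $G_1$ by $G_1-\varepsilon I$ subtracts $\varepsilon I$ from $\Pi_0$ and $\Pi(t)$, and $\varepsilon\|\xi\|^2$ from $V(\xi)$.
\end{remark}

\section{Finiteness and solvability of (P) for quadric constraints}

\begin{definition}
The set $\K$ is a \emph{convex quadric} if it is the closure of a convex connected component of $\{q>0\}$ for some polynomial $q(x)=\ip{Mx}{x}+\ip{p}{x}+q(0)$ with $M$ symmetric.
\end{definition}
Then $q>0$ on $\operatorname{int}\K$ and $q=0$ on $\partial\K$. Examples are half-spaces, slabs, the quadrant $\R^2_+$, ellipsoids, paraboloids, Lorentz cones, the convex side of a sheet of a two-sheeted hyperboloid, and cylinders over these. In this section we assume
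\begin{description}
\item[(F)] The set $\K^+\triangleq\{x\in\K:\ip{\alpha}{x}\ge\beta\}$ contains an interior point of $\K$.
\end{description}

For $\xi\in\U_\K$ we have
\begin{equation}\label{budget}
\E q(\xi_t)=q(m)+\E\int_0^t\ip{M\zeta}{\zeta}ds\ \ge0,\qquad 0\le t\le T .
\end{equation}
One may view $\E q(\xi_t)$ as a budget. Volatility in a direction with $\ip{Mz}{z}<0$ spends it, and volatility in a direction with $\ip{Mz}{z}>0$ replenishes it. The next lemma shows that any deterministic volatility plan with a positive budget can be realized inside $\K$. The process used is a time-dependent version of the polynomial diffusions on quadrics in \cite{FL}.

\begin{lemma}\label{realize}
Let $\K$ be a convex quadric, $m\in\operatorname{int}\K$, $z\in L^2(0,T;\R^n)$, and $b(t)=q(m)+\int_0^t\ip{Mz}{z}ds$. Suppose that, for some $\tau\in(0,T]$, $b>0$ on $[0,\tau)$ and $z=0$ a.e.\ on $(\tau,T)$. Then there is $\xi\in\U_\K$ with mean $m$ such that $\E[\zeta(t)\zeta(t)^\top]=z(t)z(t)^\top$ for a.e.\ $t$. In particular,
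\[
V(\xi)=\ip{\Pi_0m}{m}+\int_0^T\ip{\Pi z}{z}dt .
\]
\end{lemma}
\begin{proof}
On $[0,\tau)$ consider
\begin{equation}\label{sde}
dN(t)=\sqrt{\frac{q(N(t))}{b(t)}}\;z(t)\,dW(t),\qquad N(0)=m .
\end{equation}
On each $[0,t_1]$ with $t_1<\tau$, the coefficient is $z(t)$ times a function that is locally Lipschitz on $\operatorname{int}\K$ and has linear growth, uniformly in $t$. So there is a square-integrable strong solution up to the hitting time of $\partial\K$. Keep $N$ constant afterwards. Since $q=0$ on $\partial\K$, equation \eqref{sde} then holds on all of $[0,\tau)$, and $N\in\K$. As in \eqref{budget},
\[
\E q(N(t))=q(m)+\int_0^t\ip{Mz}{z}\,\frac{\E q(N(s))}{b(s)}\,ds .
\]
The function $b$ solves the same linear equation, so $\E q(N(t))=b(t)$. Hence the integrand $\zeta$ in \eqref{sde} satisfies $\E[\zeta\zeta^\top]=zz^\top$. Thus $N$ is bounded in $L^2$, and its limit $\xi$ at $\tau$ has the required properties.
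\end{proof}

Define the best gain per unit of budget at time $t$, and the best gain still available after $t$:
\begin{equation}\label{lambda}
\begin{gathered}
a(t)=\sup\Big(\{0\}\cup\Big\{\frac{\ip{\Pi(t)z}{z}}{\ip{Mz}{z}}:\ip{Mz}{z}<0\Big\}\Big),\\
\lambda(t)=\operatorname*{ess\,sup}_{t<s<T}a(s),\qquad\lambda_0=\lambda(0).
\end{gathered}
\end{equation}
Put $\lambda(T)=0$. The function $\lambda$ is nonincreasing and right-continuous, with values in $[0,\infty]$. For each rational $r$ we have $a(t)\le\lambda(r)$ for a.e.\ $t>r$. Hence $a(t)\le\lambda(t-)=\lambda(t)$ for a.e.\ $t$. The key condition is
\begin{description}
\item[(S)] $\lambda_0<\infty$, and $\Pi(t)\ge\lambda(t)M$ for a.e.\ $t$.
\end{description}
When (S) holds, set
\[
\varphi(x)=\ip{\Pi_0x}{x}-\lambda_0q(x),\qquad
\Gamma=\big\{t:\ \Pi(t)z=\lambda_0Mz\text{ for some $z$ with }\ip{Mz}{z}<0\big\}.
\]

\begin{theorem}\label{main}
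Let \textbf{\emph{(H1)--(H2)}} and \textbf{\emph{(F)}} hold, and let $\K$ be a convex quadric.
\begin{description}
\item[(a)] If \emph{(S)} fails, then $\mu_p=-\infty$. If \emph{(S)} holds, then
\begin{equation}\label{value}
\mu_p=\tfrac12\inf_{x\in\K^+}\varphi(x).
\end{equation}
Thus \emph{(P)} is finite if and only if \emph{(S)} holds and $\varphi$ is bounded below on $\K^+$.
\item[(b)] \emph{(P)} is solvable if and only if \emph{(S)} holds and $\varphi$ has a minimizer $m$ on $\K^+$ such that either $\lambda_0q(m)=0$ or $\Gamma$ has positive Lebesgue measure.
\item[(c)] Let $m$ be as in \emph{(b)}. If $\lambda_0q(m)=0$, then $\xi=m$ is optimal. Otherwise there is a bounded $z(\cdot)$ with $\Pi z=\lambda_0Mz$ and $\int_0^T\ip{Mz}{z}dt=-q(m)$ for which the terminal value of \eqref{sde} is optimal. This terminal value lies in $\partial\K$ a.s.
\end{description}
\end{theorem}

\begin{proof}
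\emph{Step 1: lower bound.} Assume (S). Let $\nu$ be the finite measure on $(0,T]$ with $\nu((t,T])=\lambda(t)$. For $\xi\in\U_\K$, identity \eqref{budget} and Fubini's theorem give
\[
\E\int_0^T\lambda(t)\ip{M\zeta}{\zeta}dt=\int\big(\E q(\xi_t)-q(m)\big)\nu(dt).
\]
Therefore
\begin{equation}\label{identity}
V(\xi)=\varphi(m)+\E\int_0^T\ip{(\Pi-\lambda M)\zeta}{\zeta}dt+\int\E q(\xi_t)\,\nu(dt).
\end{equation}
The last two terms are nonnegative, and $m\in\K^+$ when $\xi$ is admissible. This proves ``$\ge$'' in \eqref{value}.

\emph{Step 2: spending the budget.} Suppose $0<\kappa<\lambda(r)$. The supremum defining $a$ may be taken over rational vectors. So there are a set $E'\subset(r,T)$ of positive measure and a fixed vector $z'$ with
\begin{equation}\label{spend}
\ip{Mz'}{z'}=-1,\qquad \ip{\Pi(t)z'}{z'}<-\kappa\quad\text{for }t\in E' .
\end{equation}
Let $m\in\K^+\cap\operatorname{int}\K$ and $r=0$. Apply Lemma \ref{realize} to $z(t)=(q(m)/|E'|)^{1/2}z'\mathbf 1_{E'}(t)$, with $\tau$ the first zero of $b$. We obtain $2\mu_p\le\ip{\Pi_0m}{m}-\kappa q(m)$ for every $\kappa\in(0,\lambda_0)$. The choice $\xi=m$ gives the same bound for $\kappa=0$. If $\lambda_0=\infty$, it follows that $\mu_p=-\infty$. Otherwise $2\mu_p\le\ip{\Pi_0m}{m}-\lambda_0q(m)$. By (F), such points $m$ are dense in $\K^+$, so \eqref{value} holds under (S).

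\emph{Step 3: failure of the matrix inequality.} Suppose that $\lambda_0<\infty$ and (S) fails. There are a fixed vector $z''$ and a set $E\subset(0,T)$ of positive measure on which
\[
\ip{\Pi(t)z''}{z''}<\lambda(t)\ip{Mz''}{z''}.
\]
Since $a\le\lambda$ a.e., we must have $\ip{Mz''}{z''}\ge0$. Fix $m\in\K^+\cap\operatorname{int}\K$.

If $\ip{\Pi(t)z''}{z''}<0$ on a set $E_0$ of positive measure, apply Lemma \ref{realize} to $\rho z''\mathbf 1_{E_0}$. The budget never decreases, and the cost tends to $-\infty$ as $\rho\to\infty$.

Otherwise $\ip{Mz''}{z''}>0$. Normalize it to $1$, so that $0\le\ip{\Pi(t)z''}{z''}<\lambda(t)$ a.e.\ on $E$. By right-continuity of $\lambda$, for each such $t$ there are rationals $\kappa>0$ and $r\in(t,T)$ with $\ip{\Pi(t)z''}{z''}<\kappa<\lambda(r)$. After shrinking $E$, one pair $(\kappa,r)$ serves for all $t\in E$. Take $E'$ and $z'$ from \eqref{spend}, and put
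\[
z(t)=\rho\big(|E|^{-1/2}z''\mathbf 1_E(t)+|E'|^{-1/2}z'\mathbf 1_{E'}(t)\big).
\]
Since $E$ precedes $E'$, we have $b\ge q(m)>0$ on $[0,T]$. Also $\int_0^T\ip{\Pi z}{z}dt$ is $\rho^2$ times a negative number. Lemma \ref{realize} gives $\mu_p=-\infty$. This proves (a).

\emph{Step 4: attainment.} Let $P(t)$ be the orthogonal projection onto $\ker(\Pi(t)-\lambda_0M)$. It is measurable in $t$, and $\Gamma$ is the union over rational $y$ of the sets $\Gamma_y=\{t:\ip{MP(t)y}{P(t)y}<0\}$.

Suppose $\xi$ is optimal. By (a) and \eqref{identity}, condition (S) holds, $m$ minimizes $\varphi$, and the last two terms of \eqref{identity} vanish. Assume $\lambda_0q(m)>0$, and let $\tau$ be the smallest point of the support of $\nu$ in $[0,T]$. The continuous function $\E q(\xi_t)$ vanishes on this support, so $\tau>0$ and
\[
\E\int_0^\tau\ip{M\zeta}{\zeta}dt=-q(m)<0 .
\]
On $[0,\tau)$ we have $\lambda=\lambda_0$, and hence $(\Pi-\lambda_0M)\zeta=0$ a.e. Thus $|\Gamma|>0$.

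Conversely, let $m$ be as in (b). If $\lambda_0q(m)=0$, then $V(m)=\varphi(m)$. Otherwise $m\in\operatorname{int}\K$ and some $\Gamma_y$ has positive measure. Put $z(t)=\rho P(t)y\mathbf 1_{\Gamma_y}(t)$, with $\rho$ chosen so that $\int_0^T\ip{Mz}{z}dt=-q(m)$. Lemma \ref{realize} applies, with $\tau$ the first zero of $b$, and gives $V(\xi)=\varphi(m)$. Since $\E q(\xi)=0$, we have $\xi\in\partial\K$ a.s.
\end{proof}

\begin{remark}
A finite problem need not be solvable, even on an interval. Take $\K=[-1,1]$, $q=1-x^2$, $T=1$, $\Pi_0=0$, $\Pi(t)=t-1$ and $\alpha=\beta=0$. Then $\lambda_0=1$ and $\varphi(x)=x^2-1$, so $\mu_p=-\frac12$. The set $\Gamma$ is null, and there is no equilibrium.
\end{remark}

\section{General convex constraints}

Let $\K$ be any nonempty closed convex set, $\cC$ its recession cone, and $L$ the linear span of $\cC$. In this section we replace (F) by
\begin{description}
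\item[(F$'$)] $\K^+\neq\emptyset$, and $\ip{\alpha}{x}\ge0$ for all $x\in\cC$.
\end{description}
This covers the absence of an expectation constraint, and lower bounds on expected wealth when $\K=\R^n_+$. The first half of the next lemma is essentially \cite[Lemma 4.1]{FHH}.

\begin{lemma}\label{recession}
Let \textbf{\emph{(H1)--(H2)}} and \textbf{\emph{(F$'$)}} hold. If \emph{(P)} is finite, then $V\ge0$ on $\U_\cC$. If $V(\eta)\ge\varepsilon\|\eta\|^2$ on $\U_\cC$ for some $\varepsilon>0$, then \emph{(P)} is finite.
\end{lemma}
\begin{proof}
If $\eta\in\U_\cC$, $V(\eta)<0$ and $x\in\K^+$, then $x+\rho\eta$ is admissible and $V(x+\rho\eta)\to-\infty$ as $\rho\to\infty$.

For the second claim, every limit of $x_j/|x_j|$ with $x_j\in\K$ and $|x_j|\to\infty$ lies in $\cC$. So for each $\theta>0$ there is $c_\theta$ with $\operatorname{dist}(x,\cC)\le\theta|x|+c_\theta$ on $\K$. For $\xi\in\U_\K$, let $\eta$ be its pointwise projection onto $\cC$. Then $\|\xi-\eta\|\le\theta\|\xi\|+c_\theta$ and $V(\xi)\ge\varepsilon\|\eta\|^2-c\|\xi\|\|\xi-\eta\|$, with $c$ independent of $\theta$. For small $\theta$, this is bounded below.
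\end{proof}

Every quadratic inequality valid on $\cC$ may be imposed on the conditional expectations of $\eta\in\U_\cC$ at every time. Dualizing all these inequalities gives the following \emph{multiplier condition}.
\begin{description}
\item[(MC)] There are symmetric operators $\Lambda(t)$ on $L$, $0\le t\le T$, such that $t\mapsto\ip{\Lambda(t)x}{x}$ is nonnegative and nonincreasing for each $x\in\cC$, and, as forms on $L$,
\[
\Pi_0\ge\Lambda(0),\qquad\Pi(t)\ge\Lambda(t)\quad\text{for a.e. }t .
\]
\end{description}

\begin{definition}
The cone $\cC$ is of \emph{Lorentz type} if $\cC=L$, or if in some linear coordinates on $L$
\[
\cC=\big\{x:\ x_1\ge(x_2^2+\dots+x_r^2)^{1/2}\big\},\qquad1\le r\le\dim L .
\]
In the first case put $M=0$. In the second put $\ip{Mx}{x}=x_1^2-x_2^2-\dots-x_r^2$.
\end{definition}
Every closed convex cone of dimension at most two modulo its lineality space is of Lorentz type. The orthant $\R^n_+$ is of Lorentz type exactly when $n\le2$.

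\begin{theorem}\label{class}
Fix $(\K,\alpha,\beta)$ satisfying \textbf{\emph{(F$'$)}}, and consider games satisfying \textbf{\emph{(H1)--(H2)}}.
\begin{description}
\item[(a)] If \emph{(MC)} holds with $G_1-\varepsilon I$ in place of $G_1$ for some $\varepsilon>0$, then \emph{(P)} is finite. If $\K$ is a cone, $\varepsilon=0$ is enough.
\item[(b)] If $\cC$ is of Lorentz type and \emph{(P)} is finite, then \emph{(MC)} holds with $\Lambda(t)=\tilde\lambda(t)M$ for a nonincreasing function $\tilde\lambda\ge0$.
\item[(c)] If $\cC$ is not of Lorentz type, there is a game for which \emph{(P)} is finite and \emph{(MC)} fails. Both properties persist under small uniform perturbations of $(\Pi_0,\Pi)$.
\end{description}
\end{theorem}

For a cone $\K$ of Lorentz type, parts (a) and (b) together form the \emph{martingale S-lemma}:
\begin{equation}\label{Slemma}
\text{(P) is finite}\iff
\begin{array}{l}\Pi_0\ge\tilde\lambda(0)M\text{ and }\Pi(t)\ge\tilde\lambda(t)M\text{ a.e., as forms on $L$,}\\ \text{for some nonincreasing }\tilde\lambda:[0,T]\to[0,\infty).\end{array}
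\end{equation}

\begin{proof}
(a) Assume (MC), and let $\xi\in\U_\cC$. For a partition $0=t_0<\dots<t_k=T$, summation by parts gives
\begin{align*}
&\ip{\Lambda(0)m}{m}+\sum_{j=1}^k\E\int_{t_{j-1}}^{t_j}\ip{\Lambda(t_j)\zeta}{\zeta}dt\\
&\qquad=\sum_{j=0}^{k-1}\E\ip{(\Lambda(t_j)-\Lambda(t_{j+1}))\xi_{t_j}}{\xi_{t_j}}+\E\ip{\Lambda(T)\xi}{\xi}\ \ge0 .
\end{align*}
Since $\cC$ has interior in $L$, the function $\Lambda$ has bounded variation. Refining the partition shows that $V\ge0$ on $\U_\cC$. Now use Remark \ref{all} and Lemma \ref{recession}.

(b) By Lemma \ref{recession}, $V\ge0$ on $\U_\cC$. If $\cC=L$, take $\Lambda=0$. Otherwise apply Theorem \ref{main} on $L$, as Remark \ref{all} permits, with $q(x)=\ip{Mx}{x}$ and $\alpha=0$, $\beta=0$. Then (S) holds, and the form $\Pi_0-\lambda_0M$ is nonnegative on $\cC\cup(-\cC)=\{q\ge0\}$. The classical S-lemma gives a number $\tilde\lambda(0)\ge\lambda_0$ with $\Pi_0\ge\tilde\lambda(0)M$. Put $\tilde\lambda(t)=\lambda(t)$ for $t>0$.

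(c) \emph{Step 1: a three-dimensional section.} The cone $\cC$ is the direct sum of its lineality space and a pointed cone. A compact base of that pointed cone has dimension at least two and is not an ellipsoid. A convex body whose planar sections through a fixed interior point are all ellipses is an ellipsoid \cite[\S16]{Bus}. Hence there is a three-dimensional subspace $L'$ such that $\cC'=\cC\cap L'$ is pointed, has interior in $L'$, and is not a Lorentz cone.

A planar convex body has at most countably many corners. So we can choose nonzero $x_1,x_2\in\partial\cC'$, each with a unique supporting plane, such that $x_1+x_2$ is interior to $\cC'$. Let $\ell_i\ge0$ on $\cC'$ be a supporting linear form at $x_i$, and let $\ell_0\ne0$ be a linear form on $L'$ vanishing at $x_1$ and $x_2$. Since $\ell_1(x_2)>0$ and $\ell_2(x_1)>0$, the forms $\ell_0,\ell_1,\ell_2$ are coordinates on $L'$.

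\emph{Step 2: an inequality implied by} (MC). Let $f$ be a quadratic form on $L'$ with $f\ge0$ on $\cC'$ and $f(x_1)=f(x_2)=0$. Its differential at $x_i$ is a nonnegative multiple of $\ell_i$. Hence $f=c_1\ell_1\ell_2+c_2\ell_0^2$ with $c_1\ge0$. Let $c\ge0$ be the largest number for which $f_*=\ell_1\ell_2-c\ell_0^2$ is nonnegative on $\cC'$. Every such $f$ is then a nonnegative combination of $f_*$ and $\ell_0^2$.

There is $v\in L'$ with
\begin{equation}\label{v}
f_*(v)>0,\qquad\ell_0(v)\ne0,\qquad v\notin\cC'\cup(-\cC').
\end{equation}
Indeed, otherwise taking closures would give $\cC'=\{f_*\ge0,\ \ell_1\ge0,\ \ell_2\ge0\}$. This set is a Lorentz cone if $c>0$ and is not pointed if $c=0$.

So every nonzero $f$ as above has $f(v)>0$. The forms of norm one that are nonnegative on $\cC'$ make up a compact set. Hence, for some $\rho>0$, all of them satisfy $\rho(f(x_1)+f(x_2))+f(v)\ge0$. Rescale $x_1,x_2$ so that $\rho=1$. Taking for $f$ the form of $\Lambda(t)$, we see that (MC) implies
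\begin{equation}\label{obstruction}
\ip{\Pi_0x_1}{x_1}+\ip{\Pi_0x_2}{x_2}+\ip{\Pi(t)v}{v}\ge0\quad\text{for a.e. }t .
\end{equation}

\emph{Step 3: finiteness does not imply \eqref{obstruction}.} Let $\mathcal G$ be the closure of
\[
\big\{(mm^\top,\operatorname{Cov}\xi):\ \xi\in\U_\cC,\ \|\xi\|=1\big\}.
\]
It is compact, and the two traces of each element sum to one. So it generates a closed convex cone. Each element of $\mathcal G$ has the form
\begin{equation}\label{G}
\Big(mm^\top,\ \operatorname{Cov}\mu+\sum_jy_jy_j^\top\Big),
\end{equation}
where $\mu$ is a law on $\cC$ with mean $m$ and the $y_j$ are finitely many points of $\cC$. To see this, pass to a weak limit $\mu$ of the laws along an approximating sequence. The means converge. By Fatou's lemma, the part of the second moment matrix lost in the limit pairs nonnegatively with every form that is nonnegative on $\cC$. It therefore belongs to the convex cone generated by $\{yy^\top:y\in\cC\}$, which is closed.

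We claim that $\Xi=(x_1x_1^\top+x_2x_2^\top,\,vv^\top)$ is not a positive combination of elements \eqref{G}. Suppose it is. Every mean $m$ that occurs lies in $\cC\cap\operatorname{span}(x_1,x_2)\subset\cC'$. Pairing the first component with $\ell_1\ell_2$ shows that $\ell_i(m)=0$ for some $i\in\{1,2\}$. The second component has rank one. So every $y_j$ lies in $\R v\cap\cC=\{0\}$, and $\mu$ is carried by $(m+\R v)\cap\cC'$. Under $\mu$, the function $\ell_i$ is nonnegative with mean zero, and $\ell_i(v)\ne0$ by \eqref{v}. Thus $\mu$ is a point mass. All second components therefore vanish, which contradicts $v\ne0$.

By separation, there are symmetric matrices $(\Pi_0,\Pi_1)$ whose pairing is nonnegative on $\mathcal G$ and negative at $\Xi$. Add $\varepsilon I$ to both, with $\varepsilon>0$ small, and take the game with $\Pi(t)\equiv\Pi_1$ from Remark \ref{all}. Then $V\ge\varepsilon\|\cdot\|^2$ on $\U_\cC$, so (P) is finite, while \eqref{obstruction} fails. Both inequalities hold with a margin, which gives the stability assertion.
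\end{proof}

\section{Complexity of the finiteness problem}

Consider instances of (P) with integer $T$ and deterministic rational coefficients that are constant on each interval $(j-1,j]$. The input lists these matrices in binary, so $n$ and $T$ are part of the input.

\begin{theorem}\label{hard}
Deciding whether \emph{(P)} is finite is \emph{PSPACE}-hard in each of the following classes:
\begin{description}
\item[(a)] $C=0$ and $\K=\R^n_+$;
\item[(b)] $C$ is arbitrary and $\K$ is the half-space $\{x:x_n\ge0\}$.
\end{description}
This remains true when $B_1=B_2=0$ and \textbf{\emph{(H2)}}, \textbf{\emph{(F)}}, \textbf{\emph{(F$'$)}} hold.
\end{theorem}
The proof is in Section \ref{appB}. It is a reduction from stochastic satisfiability \cite{Pap}; see \cite{DS} for the complexity of multistage stochastic programs. The static version of (a) is co-NP-complete \cite{MK}. The static version of (b) is trivial, since a quadratic form that is nonnegative on a half-space is semidefinite. By \eqref{Slemma}, finiteness on a half-space is still equivalent to convexity when $C=0$. The hardness in (b) therefore comes from the term $CZ$.

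\section{Application}

As in \cite[Section 6]{FHH}, let $X$ be wealth, $Z$ the risky position times volatility, and $u_1,u_2$ the withdrawals of an owner and a manager. We allow $n$ accounts in the same market, with interest rate $r$ and market price of risk $\theta$. Then $A=rI$, $B_1=B_2=-I$ and $C=\theta I$. Bankruptcy at maturity is excluded by $\K=\R^n_+$, and we take $\alpha\in\R^n_+\setminus\{0\}$. A nonzero $\theta$ can be removed when the players put no weight on $Z$.

\begin{proposition}\label{premium}
Let the coefficients be deterministic and bounded, with $C=\theta(\cdot)I$ and $S_1=S_2=0$. Let \textbf{\emph{(H2)}} and \textbf{\emph{(F$'$)}} hold, and let $\K$ be a cone. Put $\omega(s)=\exp\int_0^s\theta^2dt$. Then \emph{(P)} is finite if and only if it is finite for the game with $C=0$ in which $A,Q_i,R_i,G_1$ are replaced by $A-\theta^2I$, $\omega Q_i$, $\omega R_i$, $\omega(T)G_1$.
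\end{proposition}
\begin{proof}
Let $dD=-\theta D\,dW$ with $D(0)=1$. The process $D^2/\omega$ is the density process of a measure $\widetilde{\mathbb P}$ under which $\widetilde W=W+2\int_0^\cdot\theta\,ds$ is a Brownian motion generating $\mathbb F$. Set $\widetilde X=X/D$, $\tilde u_i=u_i/D$ and $\widetilde Z=(Z+\theta X)/D$. It\^o's formula gives
\[
d\widetilde X=\big[(A-\theta^2I)\widetilde X+B_1\tilde u_1+B_2\tilde u_2\big]ds+\widetilde Z\,d\widetilde W .
\]
This change of variables is an isomorphism of the $L^2$ spaces. It preserves the cone constraint and turns both costs into those of the modified game. In either game, the first argument in Lemma \ref{recession} shows that finiteness is equivalent to nonnegativity of the leader's cost on $\U_\K\times\U_1$.
\end{proof}

Now suppose that the coefficients are deterministic, that (H2) holds, and that either $\theta=0$ or $S_1=S_2=0$. Compute $\Pi_0$ and $\Pi$ from \eqref{Pi}, after the above modification in the second case.

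For one account, \eqref{Slemma} says that (P) is finite if and only if it is convex. For two accounts, take $M=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. For a symmetric matrix $P$ with nonnegative diagonal, write $e_\pm(P)=P_{12}\pm\sqrt{P_{11}P_{22}}$, so that $P\ge\lambda M$ means $e_-(P)\le\lambda\le e_+(P)$. By \eqref{Slemma}, (P) is finite if and only if $\Pi_0$ and almost all $\Pi(t)$ have nonnegative diagonals and
\[
\operatorname*{ess\,sup}_{s>t}e_-(\Pi(s))^+\le e_+(\Pi(t))\quad\text{for a.e. }t,\qquad
\operatorname*{ess\,sup}_{s>0}e_-(\Pi(s))^+\le e_+(\Pi_0).
\]

\begin{example}
Let $\K=\R^2_+$, $\Pi(t)=I+\gamma(t)M$ and $\Pi_0=\Pi(0)$, with $\gamma$ continuous. The problem is convex if and only if $|\gamma|\le1$. It is finite if and only if
\[
\gamma\ge-1\qquad\text{and}\qquad\gamma(s)-\gamma(t)\le2\quad\text{whenever }t<s .
\]
If $\gamma$ decreases from $3$ to $0$, the problem is finite, although no constant multiplier in \eqref{Slemma} works. If $\gamma$ increases from $0$ to $3$, then $\mu_p=-\infty$, although every $\Pi(t)$ has nonnegative entries.
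\end{example}

\section*{Conclusion}

Under (H1)--(H2) and the stated feasibility conditions, the nonconvex leader's problem reduces to a static quadratic program for every convex quadric. Quadratic multipliers characterize finiteness, up to an arbitrarily small change of $G_1$, precisely for recession cones of Lorentz type. For orthants, and for half-spaces with general $C$, deciding finiteness is PSPACE-hard. We give no criterion for random coefficients, or for $C\neq0$ beyond Proposition \ref{premium}. The hardness results do not exclude useful criteria in a fixed low dimension.

\section{Appendix}

\subsection{Proof of Proposition \ref{reduction}}\label{appA}

For $t\in[0,T)$, $z\in\R^n$ and $w=(w_1,w_2)\in L^2(t,T)$, let $x^{z,w}$ solve $\dot x=Ax+B_1w_1+B_2w_2$ on $[t,T]$ with $x(T)=z$. Given initial weights $N=(N_1,N_2)$, define the deterministic costs
\[
j_i^{t,N}(z,w)=\ip{N_ix(t)}{x(t)}+\int_t^T\big[\ip{Q_ix}{x}+\ip{R_iw_i}{w_i}\big]ds+\ip{G_iz}{z}.
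\]

\emph{Decomposition.} By martingale representation, each $u=(u_1,u_2)$ can be written uniquely as
\begin{equation}\label{kernel}
u(s)=\E u(s)+\int_0^sv(t,s)\,dW(t).
\end{equation}
Here $v(t)=v(t,\cdot)\in L^2(t,T)$ is progressively measurable and square-integrable, and every such $v$ occurs. The stochastic Fubini theorem shows that the solution of \eqref{state} is
\[
X(s)=x^{m,\E u}(s)+\int_0^sx^{\zeta(t),v(t)}(s)\,dW(t),\qquad Z(t)=x^{\zeta(t),v(t)}(t).
\]
By the It\^o isometry, with $H=(H_1,H_2)$ and $S=(S_1,S_2)$,
\begin{equation}\label{split}
2J_i(\xi,u)=j_i^{0,H}(m,\E u)+\E\int_0^Tj_i^{t,S(t)}(\zeta(t),v(t))\,dt .
\end{equation}

Test the first inequality of (H2) with deterministic controls, and with kernels $v_2(t,s)=\mathbf 1_E(t)\mathbf 1_{\{s>t\}}w(s)$, where $E$ is Borel and $w$ ranges over a countable dense set. It follows that $j_2^{0,H}$ and almost all $j_2^{t,S(t)}$ are uniformly convex in $w_2$, with a common constant. Their minimizers are linear in $(z,w_1)$, uniformly bounded as operators, and measurable in $t$. So the follower minimizes \eqref{split} term by term. After inserting these responses, the same argument applies to the leader. This proves \eqref{V}, with $\Pi_0$ and $\Pi(t)$ the uniformly bounded value matrices of the deterministic games.

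\emph{Computation of the matrices.} Fix one of these games. Consider
\begin{equation}\label{ode}
\left\{\begin{aligned}
&\dot g=-A^\top g+Q_1x+Q_2h,&&\dot y=-A^\top y+Q_2x,\\
&\dot x=Ax+B_1w_1+B_2w_2,&&\dot h=Ah+B_2R_2^{-1}B_2^\top g,\\
&g(t)=N_1x(t)+N_2h(t),&&y(t)=N_2x(t),\qquad x(T)=z,\quad h(T)=0,
\end{aligned}\right.
\end{equation}
where $w_1=R_1^{-1}B_1^\top g$ and $w_2=R_2^{-1}B_2^\top y$. The equations for $(x,y)$ are the follower's first-order condition, so $w_2$ is the response to $(z,w_1)$. Let $(\hat x,\hat y)$ correspond in the same way to any $(\hat z,\hat w_1)$. Differentiating $\ip{g}{\hat x}-\ip{\hat y}{h}$ gives
\begin{equation}\label{dual}
\ip{N_1x(t)}{\hat x(t)}+\int_t^T\big[\ip{Q_1x}{\hat x}+\ip{R_1w_1}{\hat w_1}\big]ds=\ip{g(T)}{\hat z}.
\end{equation}
With $\hat z=0$, this shows that $w_1$ is optimal. With $(\hat z,\hat w_1)=(z,w_1)$, it shows that the value is $\ip{G_1z+g(T)}{z}$.

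If $z=0$, uniform convexity gives $w_1=0$, and hence $x=y=0$. Then $(h,g)$ solves the follower's system with zero data, so it vanishes too. Thus $\Psi_{21}\mathbf N+\Psi_{22}$ is invertible for $\mathbf N=\left(\begin{smallmatrix}N_1&N_2\\N_2&0\end{smallmatrix}\right)$, and \eqref{ode} is uniquely solvable for every $z$. Solving it gives $G_1z+g(T)=\pi(t,\mathbf N)z$. This matrix is symmetric by \eqref{dual}.

The optimal controls are given by \eqref{kernel}. Their mean is the pair $w$ from \eqref{ode} with data $(0,H,m)$, and $v(t)$ is the pair $w$ with data $(t,S(t),\zeta(t))$.\qed

\subsection{Proof of Theorem \ref{hard}}\label{appB}

Let $\phi$ be a Boolean formula in conjunctive normal form, with clauses $c_1,\dots,c_r$ and variables $v_1,\dots,v_{2k}$, $k\ge1$. Let $F_{2k}$ be its truth value in $\{0,1\}$. Define $F_{j-1}(v_1,\dots,v_{j-1})$ as the maximum of $F_j$ over $v_j$ if $j$ is odd, and as the average if $j$ is even. Deciding whether $F_0>\frac12$ is PSPACE-complete \cite{Pap}. Note that $F_0$ is a multiple of $2^{-k}$.

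We construct, in polynomial time, instances that are finite if and only if $F_0\le\frac12$. This suffices because PSPACE is closed under complement. Throughout, $B_1=B_2=0$, $R_1=R_2=1$, and the follower's other weights vanish.

\medskip
\noindent\emph{Proof of (a).} Let $T=2k$ and $n=4k+r+3$. Name the coordinates of $\xi\in\R^n$ as $w,z,s_0,\dots,s_r$, and $a_\ell$ for each of the $4k$ literals $\ell$. Write $\bar w=\E w$ and $a_\ell(j)=\E[a_\ell|\F_j]$. Define
\begin{align*}
\mathcal P(\xi)=\E\Big[&(w-\bar w)^2+(z+s_0-\bar w)^2+\sum_{i=1}^r\Big(z+s_i-\sum_{\ell\in c_i}a_\ell\Big)^2+\sum_j(a_{v_j}+a_{\neg v_j}-\bar w)^2\\
&+\sum_ja_{v_j}(j)\,a_{\neg v_j}(j)+\sum_{j\text{ even}}\big(a_{v_j}(j-1)-a_{\neg v_j}(j-1)\big)^2\Big],\\
\Phi(\xi)=\big(&\tfrac12+2^{-k-1}\big)\bar w^2-\bar w\,\E z+(2^{k+2}n^2+1)\,\mathcal P(\xi).
\end{align*}
We have $\Phi(\xi)=\sum_{j=0}^{2k}\E\ip{P_j\xi_j}{\xi_j}$ for explicit rational symmetric matrices $P_j$. If $A=C=0$, then $X(t)=\xi_t$ and
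\begin{equation}\label{represent}
\E\ip{P_jX(j)}{X(j)}=\ip{P_jX(0)}{X(0)}+\E\int_0^j\ip{P_jZ}{Z}ds .
\end{equation}
So $\Phi=2J_1$ for suitable $H_1$ and piecewise constant $S_1$. Take the expectation constraint to be $\E w\ge1$.

Suppose $F_0>\frac12$. For even $j$ put $v_j=\mathbf 1_{\{W(j)>W(j-1)\}}$, and for odd $j$ choose $v_j$ to maximize $F_j$. Let $w=1$, let $a_\ell$ and $z$ be the truth values of $\ell$ and $\phi$, and choose $s_i\ge0$ so that $\mathcal P=0$. Then $\Phi(\xi)\le-2^{-k-1}$. Scaling $\xi$ gives $\mu_p=-\infty$.

Suppose $F_0\le\frac12$, and let $\xi\ge0$. Every term of $\mathcal P$ is nonnegative; put $\varepsilon=\mathcal P(\xi)^{1/2}$. Define a random assignment by $v_j=\mathbf 1_{\{a_{v_j}(j)\ge a_{\neg v_j}(j)\}}$, and let $\chi_\ell$ be the resulting truth value of $\ell$. The minimum of two nonnegative numbers is at most the square root of their product. Hence, for a literal $\ell$ of the variable $v_j$,
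\begin{equation}\label{round}
\E[a_\ell(1-\chi_\ell)]=\E[a_\ell(j)(1-\chi_\ell)]\le\varepsilon,\qquad\E|\bar w\chi_\ell-a_\ell(j)|\le2\varepsilon .
\end{equation}
For even $j$ it follows that $\bar w\,\E|2\mathbb P(v_j=1|\F_{j-1})-1|\le5\varepsilon$. Evaluating each $F_j$ along the assignment, we get $\bar w\,\E F_j\le\bar w\,\E F_{j-1}+3\varepsilon$ for even $j$, while $F_j\le F_{j-1}$ for odd $j$. Therefore
\[
\bar w\,\mathbb P(\phi\text{ holds})\le\bar wF_0+3k\varepsilon .
\]
Where $\phi$ holds, use $z\le\bar w+|z+s_0-\bar w|$. Where a clause $c_i$ fails, use
\[
z\le\sum_\ell a_\ell(1-\chi_\ell)+\Big|z+s_i-\sum_{\ell\in c_i}a_\ell\Big| .
\]
With \eqref{round}, this gives $\E z\le\bar wF_0+(7k+r+1)\varepsilon\le\frac12\bar w+2n\varepsilon$. By Young's inequality, $\Phi(\xi)\ge2^{-k-2}(\bar w^2+\varepsilon^2)$. Each coordinate of $\xi$ has $L^2$ norm at most $n(\bar w+\varepsilon)$, so
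\begin{equation}\label{gap}
\Phi(\xi)\ge\delta\|\xi\|^2\quad\text{for all }\xi\ge0,\qquad\delta=2^{-k-3}n^{-3}.
\end{equation}
In particular, (P) is finite.

\medskip
\noindent\emph{Proof of (b).} Keep $n$ and $\Phi$ as above. We append a time interval on which one inequality tests all $n$ signs. Let $T=2k+n$, and let the state be $X=(x,y,o)\in\R^n\times\R^n\times\R$. The constraints are $o(T)\ge0$ a.s.\ and $\E o(T)\ge1$. On $[0,2k]$ put $A=C=0$. On the interval $I_i=(2k+i-1,2k+i]$ define
\[
DX=(0,0,x_i),\qquad\Theta X=(0,x_i\mathbf e_i,2y_i),\qquad C=\Theta^\top,\qquad A=D-C\Theta ,
\]
where $\mathbf e_i$ is the $i$th unit vector. With $e=Z-\Theta X$, the state equation on $[2k,T]$ becomes
\begin{equation}\label{stage2}
dX=(DX+Ce)\,ds+(\Theta X+e)\,dW .
\end{equation}
Put $\eta=x(2k)$ and
\[
2J_1=\Phi(\eta)+L_2\mathcal P',\qquad\mathcal P'=\E\Big[|y(2k)|^2+o(2k)^2+\int_{2k}^T|e|^2ds\Big],
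\]
with $L_2$ chosen below. This cost has the form \eqref{costs}. Indeed, $X$ is a martingale on $[0,2k]$, so \eqref{represent} applies there, and the cross term in $|e|^2$ is removed by the identity
\[
2\E\int_{2k}^T\ip{\Theta X}{Z}ds=\E|X(T)|^2-\E|X(2k)|^2-\E\int_{2k}^T\big(2\ip{AX}{X}+|Z|^2\big)ds .
\]

Let $\Delta_i$ be the increment of $W$ over $I_i$. The solution of \eqref{stage2} with $e=0$ that starts from $(\eta,0,0)$ has $o(T)=\sum_i\eta_i\Delta_i^2$. If $F_0>\frac12$, take the $\eta\ge0$ from part (a). This solution is admissible, has $\mathcal P'=0$ and has negative cost, so $\mu_p=-\infty$.

Suppose $F_0\le\frac12$, and take any admissible terminal state. The operator norms of $D$, $\Theta$ and $C$ are at most $1$, $2$ and $2$. Comparing \eqref{stage2} with the solution just described, Gronwall's inequality gives $\E|o(T)-\sum_i\eta_i\Delta_i^2|^2\le4\exp(12n)\mathcal P'$. Since $o(T)\ge0$,
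\begin{equation}\label{neg}
\Big\|\Big(\sum_i\eta_i\Delta_i^2\Big)^-\Big\|^2\le4\exp(12n)\,\mathcal P' .
\end{equation}

Fix $\gamma\in(0,1]$ and condition on $\eta$. If $\eta$ has a negative coordinate, let $\eta_i$ be the most negative one. The event $\{|\Delta_i|\ge1,\ |\Delta_j|\le\gamma\text{ for }j\ne i\}$ has probability at least $(\gamma/4)^n$. On this event, $|\eta_i|\le\gamma\sqrt n|\eta|+(\sum_j\eta_j\Delta_j^2)^-$. Since $|\eta^-|^2\le n\eta_i^2$, estimate \eqref{neg} yields
\begin{equation}\label{minus}
\|\eta^-\|^2\le2n^2\gamma^2\|\eta\|^2+8n(4/\gamma)^n\exp(12n)\,\mathcal P' .
\end{equation}
Let $\kappa$ be the sum of the absolute values of all entries of the $P_j$. It bounds the norm of the form $\Phi$. Writing $\eta=\eta^+-\eta^-$ and using \eqref{gap},
\[
\Phi(\eta)\ge\delta\|\eta^+\|^2-2\kappa\|\eta^+\|\|\eta^-\|-\kappa\|\eta^-\|^2\ge\tfrac\delta2\|\eta\|^2-L_1\|\eta^-\|^2,
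\]
where $L_1=2\kappa^2/\delta+\kappa+\delta$. Choose
\[
\gamma=\frac{\delta}{4n^2L_1},\qquad L_2=8nL_1(4/\gamma)^n3^{12n}.
\]
Then \eqref{minus} gives $J_1\ge0$, so (P) is finite. All these numbers are rational and have polynomially many digits.\qed

\end{document}
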